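\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Rmm}{\mathcal{R}^{\mathrm{minimax}}_{\epsilon,\alpha,k}}

\begin{document}
\title{A Short Proof of the Minimax Regret of Private and Robust Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Zhou, Tao and Wang gave nearly matching regret bounds for differentially private multi-armed bandits (MABs) with heavy-tailed, Huber-contaminated rewards. We give a short, self-contained proof of their lower and upper bounds, for both raw and central moments. The lower bound uses no divergence and no coupling: its privacy term follows from a one-line estimate of the probability of each action sequence. The upper bounds follow from one fact: clipping a batch around the previous private estimate halves the bound on the estimation error. This makes the private histogram, the warm-up phase and the separate treatment of cases unnecessary. As by-products, the additive terms in $1/\alpha$ and $1/\alpha^2$ disappear, where $\alpha$ is the contamination level, and the one remaining additive term is shown to be necessary up to a logarithm.
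\end{abstract}

\section{Introduction}
In a multi-armed bandit, an agent picks one of $K$ arms in each of $T$ rounds and sees a random reward from that arm only. If the rewards are financial or medical records, they may have heavy tails, some may be corrupted, and the agent's later choices may reveal them. Wu, Zhou, Tao and Wang~\cite{WZTW} treated these three difficulties together. For a bounded $k$-th moment, contamination level $\alpha$ and privacy budget $\epsilon$, their main result is that the minimax regret has order
\begin{equation}\label{eq:rate}
\sqrt{KT}+(K/\epsilon)^{1-\frac1k}\,T^{\frac1k}+T\alpha^{1-\frac1k},
\end{equation}
up to a logarithmic factor and additive terms that are logarithmic in $T$.

Their lower bound imports four results: the Gaussian minimax bound, a KL inequality for private policies, the Bretagnolle--Huber inequality and a lemma on Huber neighborhoods. Their upper bounds use two mean estimators, one of which first locates the mean with a private histogram. The estimators are analyzed only above a minimum sample size, so the algorithm has a warm-up phase, and there are three regret analyses. Most of this work goes into estimating a mean optimally from a single batch. We therefore ask:
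\begin{center}
\emph{How much of this machinery does the rate \eqref{eq:rate} require?}
\end{center}

\noindent\textbf{Our contributions.} We prove both sides of \eqref{eq:rate} from textbook inequalities such as those of Jensen, Cauchy--Schwarz and Markov. No result about bandits, privacy or robust estimation is imported.

\textbf{(i)} For the lower bound (Section~\ref{sec:lower}), we fix the action sequence before averaging over the rewards. The average is then over a product measure, so the adaptivity of the policy plays no role. Each of the three terms takes a few lines.

\textbf{(ii)} For the upper bounds (Sections~\ref{sec:alg} and~\ref{sec:upper}), we observe that batched elimination never has to estimate a mean from scratch, because the previous batch has already located it. A batch only has to halve the error bound. One Chernoff bound shows that it does, covering inliers, outliers and privacy noise at once. The batch size doubles as the error bound halves, so their product is constant, and eight times this product bounds the cost of exploring any arm.

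\textbf{(iii)} The shorter proof gives slightly more. It removes the additive terms $K\log T/\alpha$ and $KD\log T/\alpha^2$ of~\cite{WZTW}, where $D$ bounds the means. For central moments it allows $\alpha\le 1/6$ in place of $\alpha<0.133$, and shows that an additive term $KD/\epsilon$ is unavoidable.

The upper bounds are attained by a simplified version of the algorithm of~\cite{WZTW}. The complete proof is in Appendices~\ref{app:lemmas}--\ref{app:upper}. Appendix~\ref{app:orig}, on which nothing else depends, shows that the same tools also recover the guarantee of the original raw-moment algorithm. We do not analyze the histogram estimator, since the regret bounds no longer need it.

\section{Related Work}
\textbf{Robust MABs.} Truncation and rare-spike instances for heavy-tailed bandits go back to Bubeck, Cesa-Bianchi and Lugosi~\cite{BCL}. Basu, Maillard and Mathieu~\cite{BMM} give instance-dependent bounds under contamination. Our contaminated instance is an explicit case of the principle, taken in~\cite{WZTW} from~\cite{CGR}, that laws close in total variation have a common contaminated version. For the term $\sqrt{KT}$ we use the biased-coin instance of Auer et al.~\cite{ACFS}. The pairing of likelihood factors $(1+h)(1-h)$ in our analysis of it is familiar from Mannor and Tsitsiklis~\cite{MT}.

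\smallskip\noindent\textbf{Private MABs.} Successive elimination is due to Even-Dar, Mannor and Mansour~\cite{EMM}, and phases with a halving radius appear in~\cite{AO}. Making it private through disjoint batches and Laplace noise is due to Sajed and Sheffet~\cite{SS19}; see also~\cite{CZ}, and~\cite{TWZW} for heavy tails. Zhou and Zhang~\cite{ZZ} study the local-privacy version of our problem.

The lower bounds of~\cite{SS18,AB}, and hence that of~\cite{WZTW}, descend from a coupling lemma of Karwa and Vadhan~\cite{KV}. Azize et al.~\cite{AJAB} later proved a sharper KL inequality by a sequential coupling. Luu~\cite[Appendix G]{Luu} compares with all-zero rewards, as we do, to obtain the term $K/\epsilon$ for bounded rewards, even under approximate privacy. Averaging group privacy over random data is thus an existing idea, and so is the all-zero reference. Our inequality \eqref{eq:pointwise} is a pointwise form of them that needs neither a coupling nor a divergence, and that applies directly to rare spikes. We know of no later proof of the whole of \eqref{eq:rate}.

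\smallskip\noindent\textbf{Robust and private mean estimation.} Locating the mean with a histogram and then truncating is the approach of~\cite{KV,KSU,WZTW}. Repeatedly clipping to a shrinking confidence region is the idea of CoinPress, by Biswas, Dong, Kamath and Ullman~\cite{BDKU}, and we borrow it. Their analysis concerns sub-Gaussian data, with a region that is likely to contain every sample. We show that the contraction survives heavy tails and contamination, and that the batches of an elimination algorithm can serve as its iterations.

\section{Preliminary}
Throughout, $K,T\ge2$, $k\ge2$, $D\ge1$, $\epsilon>0$ and $\alpha\in[0,1]$ are known to the agent. Logarithms are natural, and $O(\cdot)$ hides absolute constants only. The model is that of~\cite{WZTW}.

\subsection{Private and Robust MABs}
\begin{definition}[Moment classes]
A law on $\mathbb R$ with mean $\mu$ belongs to the raw class $\mathcal P_k$ if $\E|X|^k\le1$. It belongs to the central class $\mathcal P_k^c$ if $\E|X-\mu|^k\le1$ and $|\mu|\le D$.
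\end{definition}

\begin{definition}[Huber contamination~\cite{Huber}]
Each arm $a$ has an inlier law $P_a$ in the given class, with mean $\mu_a$, and an arbitrary outlier law $G_a$. A pull of $a$ returns a fresh sample from $Q_a=(1-\alpha)P_a+\alpha G_a$.
\end{definition}

A policy chooses each action from the earlier rewards and its own randomness. Let $\pi(\ba\mid\bx)$ be the probability that it plays $\ba\in[K]^T$ when it is fed the reward sequence $\bx\in\mathbb R^T$.

\begin{definition}[Differential privacy]\label{def:dp}
A policy is $\epsilon$-DP if $\pi(\ba\mid\bx)\le e^\epsilon\pi(\ba\mid\bx')$ for all $\ba$ and all $\bx,\bx'$ that differ in one coordinate.
\end{definition}

As $[K]^T$ is finite, this is equivalent to the usual condition on events. We write $\Lap(b)$ for the law with density $e^{-|z|/b}/(2b)$, the noise of the Laplace mechanism~\cite{DMNS}, and $\delta_x$ for the point mass at $x$.

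\subsection{Regrets for Private and Robust MABs}
\begin{definition}[Clean and minimax regret]
Let $N_a$ be the number of pulls of arm $a$, and let $\mu^*=\max_a\mu_a$. The gap of $a$ is $\mu^*-\mu_a$, and the clean regret is $\sum_a(\mu^*-\mu_a)\E N_a$. The minimax regret $\Rmm$ is the infimum, over $\epsilon$-DP policies, of the worst-case clean regret over the given class.
\end{definition}

Both bounds are expressed through the function
\[
\phi(v)=\max\left\{\sqrt v,\ (v/\epsilon)^{1-\frac1k},\ \alpha^{1-\frac1k}\right\}.
\]
Note that $T\phi(K/T)$ is the largest of the three terms in \eqref{eq:rate}.

\section{Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For both the raw and the central class, $\Rmm\ge\frac{T}{23}\min\{1,\phi(K/T)\}$. In particular, if $T\ge\max\{K,K/\epsilon\}$, then
\[
\Rmm\ge\frac1{69}\left(\sqrt{KT}+(K/\epsilon)^{1-\frac1k}\,T^{\frac1k}+T\alpha^{1-\frac1k}\right).
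\]
\end{theorem}

The three terms have a common source. When all arms look alike, some arm $i$ gets at most $T/K$ pulls on average, and we make that arm the best one. Contamination can hide the change completely. Privacy hides it if the change consists of spikes of probability $p\le K/(\epsilon T)$, since every action sequence keeps at least a fraction $e^{-\epsilon pN_i}$ of its probability. Sampling noise hides a bias of order $\sqrt{K/T}$.

\begin{remark}
In the raw class the regret never exceeds $2T$. Some cap or condition on $T$ is therefore necessary, and one is implicit in the proof in~\cite{WZTW}.
\end{remark}

The privacy argument also shows how the range of the means enters.

\begin{proposition}\label{prop:D}
For the central class, $\Rmm\ge\frac{D}{2e}\min\{T,\lfloor K/\epsilon\rfloor\}$.
\end{proposition}

\section{Our Approach: Clipping Around the Last Estimate}\label{sec:alg}
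Algorithm~\ref{alg:main} keeps an estimate $c_a$ for each active arm and one common error bound $r$. Its parameters are fixed at the start:
\begin{equation}\label{eq:param}
\eta=\phi\Big(\frac{K\log T}{T}\Big),\quad M=\eta^{-\frac1{k-1}},\quad
\frac1\lambda=\frac1\eta+4(2D+M)\Big(1+\frac1\epsilon\Big),\quad
n_0=\Big\lceil\frac{40\log T}{\lambda D}\Big\rceil .
\end{equation}
Here $\eta$ is the target regret per round, $M$ is the margin at which clipping causes bias at most $\eta$, and $\lambda$ is the exponent in the Chernoff bound. We write $\clip_I(x)$ for the point of the interval $I$ nearest to $x$.

\begin{algorithm}[ht]
\caption{Recentered arm elimination (halts as soon as $T$ pulls have been made)}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\mathcal S\gets[K]$, \ $r\gets D$, \ $n\gets n_0$, \ and $c_a\gets0$ for all $a$
\WHILE{$r\ge100\eta$}
\FOR{each $a\in\mathcal S$, in increasing order}
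\STATE Let $I=[c_a-r-M,\ c_a+r+M]$; pull arm $a$ for $n$ rounds and observe $x_1,\dots,x_n$
\STATE \emph{Update:} $c_a\gets\frac1n\big(\sum_{j=1}^n\clip_I(x_j)+Z\big)$, with a fresh $Z\sim\Lap(2(r+M)/\epsilon)$
\ENDFOR
\STATE $r\gets r/2$, \ $n\gets2n$
\STATE $\mathcal S\gets\{a\in\mathcal S:\ c_a\ge\max_{a'\in\mathcal S}c_{a'}-2r\}$
\ENDWHILE
\STATE Play the first arm of $\mathcal S$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

To see why the window should move, suppose that $|c_a-\mu_a|\le r$. Then $I$ contains $[\mu_a-M,\mu_a+M]$, so clipping barely affects the inliers. A clipped outlier lies within $2r+M$ of $\mu_a$, so the outliers shift the estimate by at most about $2\alpha r+\eta$. Until $r$ is of order $\eta$, this is only a fraction of the current error bound. Early windows are wide and need much noise, but early batches aim only for coarse accuracy.

\section{Upper Bounds}\label{sec:upper}
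We treat central moments first, because the raw case follows by rescaling.

\subsection{Finite Central Moment Case}
\begin{theorem}[Concentration of mean estimate]\label{thm:halve}
Let $P_a\in\mathcal P_k^c$ and $\alpha\le1/6$. Condition on the history before the $n$ pulls used in an update of $c_a$, and suppose that $|c_a-\mu_a|\le r$. Then the updated value satisfies $|c_a-\mu_a|\le r/2$ with probability at least $1-3/T^2$.
\end{theorem}

\begin{theorem}[Performance guarantees]\label{thm:upper}
Algorithm~\ref{alg:main} is $\epsilon$-DP for all values of the parameters. For inliers in $\mathcal P_k^c$ and $0\le\alpha\le1/6$, its clean regret is
\[
O\left(\sqrt{KT\log T}+\Big(\frac{K\log T}{\epsilon}\Big)^{1-\frac1k}T^{\frac1k}+T\alpha^{1-\frac1k}+KD\Big(1+\frac1\epsilon\Big)\log T\right).
\]
\end{theorem}

\begin{remark}
The central-moment guarantees of~\cite[Section 6.2]{WZTW} are for $\epsilon\le1$. Their last term is $KD\log(DT)/\epsilon$ when $\alpha=0$, with a further $KD\log T/\alpha^2$ when $0<\alpha<0.133$. Theorem~\ref{thm:upper} implies both regret bounds. For $\epsilon\le1$ and $T\ge K/\epsilon$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:D} show that it is optimal within a factor $O(\log T)$, including in its dependence on $D$.
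\end{remark}

\subsection{Finite Raw Moment Case}
\begin{corollary}[Performance guarantees]\label{cor:raw}
Run Algorithm~\ref{alg:main} with $D=1$ on the halved rewards. This policy is $\epsilon$-DP. For inliers in $\mathcal P_k$, every $\alpha\in[0,1]$ and every $\epsilon>0$, its clean regret is
\[
O\left(\sqrt{KT\log T}+\Big(\frac{K\log T}{\epsilon}\Big)^{1-\frac1k}T^{\frac1k}+T\alpha^{1-\frac1k}\right).
\]
\end{corollary}
This is the bound of~\cite[Section 6.1]{WZTW} without its term $K\log T/\alpha$.

\section{Conclusion}
The minimax rate of private and robust MABs follows from two elementary observations. Rare spikes on a seldom-played arm cannot make an action sequence of a private policy much less likely. Clipping around the last estimate halves the error bound, even under heavy tails and contamination. As in~\cite{WZTW}, a logarithmic gap remains between the two bounds.

\appendix
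\section{Useful Lemmas}\label{app:lemmas}
Let $F_i=1-N_i/T$ be the fraction of rounds in which arm $i$ is not played.

\begin{lemma}[A neglected arm]\label{lem:arm}
For any law $\Pb_0$ of the actions there is an arm $i$ such that $\E_0[F_i\,\rho^{N_i}]\ge\frac12\rho^{T/K}$ for all $\rho\in(0,1]$.
\end{lemma}
\begin{proof}
Choose $i$ with $\E_0N_i\le T/K$. The function $g(z)=(1-z/T)\rho^z$ is convex and decreasing on $[0,T]$, so $\E_0\,g(N_i)\ge g(T/K)\ge\frac12\rho^{T/K}$.
\end{proof}

\begin{lemma}[Chernoff bound with noise]\label{lem:chernoff}
Let $Y_1,\dots,Y_n$ be independent copies of a variable $Y$ with $|Y|\le W$. Let $Z\sim\Lap(b)$ be independent of them, with $b\le2W/\epsilon$. If $0<\lambda W\le\frac14\min\{1,\epsilon\}$ and $s>0$, then with probability at least $1-3e^{-\lambda ns}$,
\[
\Big|\frac1n\Big(\sum_jY_j+Z\Big)-\E Y\Big|\le\lambda\E Y^2+s.
\]
\end{lemma}
\begin{proof}
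Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm\lambda Y}\le\exp(\pm\lambda\E Y+\lambda^2\E Y^2)$. Also $\E e^{\pm\lambda Z}=(1-\lambda^2b^2)^{-1}\le\frac43$. Markov's inequality for $\exp(\pm\lambda(\sum_jY_j+Z))$ bounds each tail by $\frac43e^{-\lambda ns}$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Fix an $\epsilon$-DP policy. All laws below have finite support. Conditioning on the policy's own randomness shows that a history has probability
\begin{equation}\label{eq:history}
\Pb(\ba,\bx)=\pi(\ba\mid\bx)\prod_{t=1}^TQ_{a_t}(x_t).
\end{equation}
For $p\in(0,1]$, let $B_p$ be the law of a spike that equals $p^{-1/k}$ with probability $p$ and $0$ otherwise. Its mean is $p^{1-1/k}$, its raw $k$-th moment is $1$, and its central $k$-th moment is $(1-p)^k+(1-p)p^{k-1}\le1$. So $B_p$ lies in both classes, as does every law on $\{0,1\}$.

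In each hard instance below, one arm $i$ is best and all others have the same gap $\Delta$, so the regret is $T\Delta\,\E F_i$. The arm $i$ is given by Lemma~\ref{lem:arm} for a reference law $\Pb_0$. In the first two parts we take $G_a=P_a$, so that $Q_a=P_a$.

\smallskip\noindent\textbf{Privacy.} Let $\Pb_0(\ba)=\pi(\ba\mid\mathbf 0)$ and $p=\min\{1,K/(\epsilon T)\}$. Give arm $i$ the law $B_p$ and the other arms $\delta_0$. Fix $\ba$, and let $\bx$ have independent coordinates $x_t\sim Q_{a_t}$. The number $H$ of nonzero coordinates of $\bx$ has mean $pN_i(\ba)$. By \eqref{eq:history}, $H$ applications of Definition~\ref{def:dp}, and Jensen's inequality,
\begin{equation}\label{eq:pointwise}
\Pb(\ba)=\E_{\bx}\,\pi(\ba\mid\bx)\ \ge\ \pi(\ba\mid\mathbf 0)\,\E_{\bx}\,e^{-\epsilon H}\ \ge\ \Pb_0(\ba)\,e^{-\epsilon pN_i(\ba)}.
\end{equation}
Hence $\E F_i\ge\E_0[F_ie^{-\epsilon pN_i}]\ge\frac12e^{-\epsilon pT/K}\ge\frac1{2e}$. The regret is at least $Tp^{1-1/k}/(2e)$.

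\smallskip\noindent\textbf{Sampling noise.} Let $\Pb_0$ be the law of the history when all arms are fair coins on $\{0,1\}$. Let $\Pb_\pm$ be its law when the mean of coin $i$ is changed to $(1\pm h)/2$, where $h=\sqrt{\min\{1,K/T\}/2}$. By \eqref{eq:history}, each pull of $i$ contributes the factor $(1+h)(1-h)$ to $\Pb_+\Pb_-/\Pb_0^2$, whatever its outcome. Thus $\sqrt{\Pb_+\Pb_-}=(1-h^2)^{N_i/2}\,\Pb_0$ on every history. By Cauchy--Schwarz, $F_i\le1$ and $\sum\Pb_-=1$,
\[
\E_+F_i\ \ge\ \Big(\sum_{\ba,\bx}F_i\sqrt{\Pb_+\Pb_-}\Big)^2=\Big(\E_0\big[F_i(1-h^2)^{N_i/2}\big]\Big)^2\ \ge\ \tfrac14(1-h^2)^{T/K}\ \ge\ \tfrac18.
\]
The last step is Bernoulli's inequality if $T\ge K$, and is immediate otherwise. Under $\Pb_+$ the gap is $h/2$, so the regret is at least $Th/16\ge\frac T{23}\min\{1,\sqrt{K/T}\}$.

\smallskip\noindent\textbf{Contamination.} Let $\alpha>0$ and $m=\alpha^{-1/k}$. Take $P_i=B_\alpha$ and $G_i=\delta_0$. For $a\ne i$, take $P_a=\delta_0$ and $G_a=\alpha\delta_0+(1-\alpha)\delta_m$. Every arm then returns $m$ with probability $\alpha(1-\alpha)$ and $0$ otherwise, so the law $\Pb_0$ of the actions does not depend on $i$. Lemma~\ref{lem:arm} with $\rho=1$ gives regret at least $T\alpha^{1-1/k}/2$.

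\smallskip The largest of the three bounds is at least $\frac T{23}\min\{1,\phi(K/T)\}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:D}]
Let $T'=\min\{T,\lfloor K/\epsilon\rfloor\}$, which we may assume is positive. The first $T'$ actions form an $\epsilon$-DP policy. Repeat the privacy argument for this policy, with $\delta_D\in\mathcal P_k^c$ in place of $B_p$. Then \eqref{eq:pointwise} holds with $p=1$, and the regret is at least $\frac12DT'e^{-\epsilon T'/K}\ge DT'/(2e)$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}
Put $u=K\log T/T$. Since $\eta=\phi(u)$ and $\eta/M=\eta^{k/(k-1)}$, we have
\begin{equation}\label{eq:eta}
M^{1-k}=\eta,\qquad \alpha M\le\eta,\qquad uM/\epsilon\le\eta,\qquad u/\eta\le\eta.
\end{equation}
Throughout Algorithm~\ref{alg:main}, $r\le D$ and $nr=n_0D\ge40\log T/\lambda$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:halve}]
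Write $\mu=\mu_a$, $W=2r+M$ and $Y=\clip_I(X)-\mu$. By assumption,
\[
[\mu-M,\mu+M]\subseteq I\subseteq[\mu-W,\mu+W].
\]
So $|Y|\le W$. Moreover, $\clip_I(X)$ lies between $\mu$ and $X$, and equals $X$ when $|X-\mu|\le M$. For an inlier this gives
\[
|\E_{P_a}Y|\le\E_{P_a}\big[|X-\mu|\,\mathbf 1\{|X-\mu|>M\}\big]\le M^{1-k}=\eta,\qquad \E_{P_a}Y^2\le\E_{P_a}|X-\mu|^2\le1.
\]
Under $Q_a$ we therefore have $|\E Y|\le\eta+\alpha W$ and $\E Y^2\le1+\alpha W^2$. By \eqref{eq:param}, $\lambda\le\eta$ and $\lambda W\le\frac14\min\{1,\epsilon\}$. Apply Lemma~\ref{lem:chernoff} with $s=r/20$, so that $\lambda ns\ge2\log T$. With probability at least $1-3/T^2$, the new error is at most
\[
|\E Y|+\lambda\E Y^2+\frac r{20}\ \le\ 2\eta+\frac54\alpha W+\frac r{20}\ \le\ \frac{13}4\eta+\frac5{12}r+\frac r{20}\ \le\ \frac r2.
\]
Here we used $\alpha W=2\alpha r+\alpha M\le r/3+\eta$, and then $\eta\le r/100$.
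\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: privacy.} Feed the algorithm a fixed reward sequence, and consider the list of values produced by its updates. This list determines the actions. Its earlier entries determine whether there is another update, and which rounds and window that update uses. The density of any given list is therefore a product of Laplace densities, whose factors involve disjoint sets of rounds. Changing one reward affects at most one factor. It moves the clipped sum in that factor by at most $2(r+M)$, so the density changes by a ratio of at most $e^\epsilon$. Integrating over the lists that produce $\ba$ gives Definition~\ref{def:dp}.

\smallskip\noindent\textbf{Step 2: active arms are good.} Initially $|c_a-\mu_a|\le D=r$. There are at most $T$ updates, and by Theorem~\ref{thm:halve} each is the first to fail with probability at most $3/T^2$. So with probability at least $1-3/T$, all active arms satisfy $|c_a-\mu_a|\le r$ at every elimination step. The complementary event contributes at most $2DT\cdot3/T=6D$ to the regret.

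On the good event an optimal arm $a^*$ is never removed, because $c_{a^*}\ge\mu^*-r\ge c_a-2r$ for all active $a$. Every surviving arm has $\mu_a\ge c_a-r\ge c_{a^*}-3r\ge\mu^*-4r$. Thus every arm that is played has gap at most $4r$. This also holds in the first batch, where gaps are at most $2D$.

\smallskip\noindent\textbf{Step 3: regret.} Suppose the last batch in which an arm is pulled has parameters $(n,r)$. On the good event, the loop pulls that arm at most $2n$ times, at a total cost of at most $2n\cdot4r=8n_0D$. After the loop, each round costs at most $4r<400\eta$. Hence the regret is at most
\[
8Kn_0D+400T\eta+6D=O\left(Tu/\lambda+KD+T\eta\right).
\]
Finally, $M\le\max\{1,1/\eta\}\le D+1/\eta$, so \eqref{eq:eta} gives
\[
\frac u\lambda=\frac u\eta+4uM+\frac{4uM}\epsilon+8uD\Big(1+\frac1\epsilon\Big)\le9\eta+12uD\Big(1+\frac1\epsilon\Big).
\]
The regret is therefore $O(T\eta+KD(1+1/\epsilon)\log T)$, as claimed.
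\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:raw}]
Halving the rewards does not affect privacy. We must show that the regret is $O(T\eta)$. All means lie in $[-1,1]$, so if $\eta>1/6$ the regret is at most $2T\le12T\eta$. Otherwise $\alpha\le\eta\le1/6$. Since $\|X-\mu\|_k\le\|X\|_k+|\mu|\le2$, the halved inliers lie in $\mathcal P_k^c$ with $D=1$, and Theorem~\ref{thm:upper} applies. Its last term is $T(u+u/\epsilon)\le T(\eta^2+\eta^{k/(k-1)})\le2T\eta$. Undoing the halving doubles the regret.
\end{proof}

\section{The Original Raw-Moment Algorithm}\label{app:orig}
Let $\alpha\in(0,1]$ and $L=2\log T$. With its unspecified constants fixed, the raw-moment algorithm of~\cite{WZTW} runs batches of sizes $n=2,4,8,\dots$. While $n<L/\alpha$, it plays one random arm $n$ times. After that it pulls each active arm $n$ times and computes
\[
\frac1n\Big(\sum_jx_j\mathbf 1\{|x_j|\le M_n\}+\Lap(2M_n/\epsilon)\Big),\qquad M_n=\min\{(n\epsilon/L)^{1/k},\alpha^{-1/k}\}.
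\]
It then removes the arms that are more than $2\beta_n$ below the leader, where $\beta_n=14\,\phi(L/n)$.

\begin{proposition}
This algorithm is $\epsilon$-DP. For inliers in $\mathcal P_k$, its clean regret is $O(T\eta+K\log T/\alpha)$.
\end{proposition}
\begin{proof}
Privacy follows as in Step 1, after conditioning on the random arms. Let $n\ge L/\alpha$ and $f=\phi(L/n)$. Each of $M_n^{1-k}$, $\alpha M_n$, $M_nL/n$ and $M_nL/(n\epsilon)$ is at most $f$. For $Y=X\mathbf 1\{|X|\le M_n\}$ with $X\sim Q_a$, we have $|\E Y-\mu_a|\le M_n^{1-k}+2\alpha M_n\le3f$ and $\E Y^2\le1+\alpha M_n^2$. Use Lemma~\ref{lem:chernoff} with $W=M_n$, with $1/\lambda=1/f+4M_n(1+1/\epsilon)$ and with $s=L/(\lambda n)$. Then $\lambda\E Y^2\le2f$ and $s\le9f$, so the error is at most $\beta_n$ with probability at least $1-3/T^2$.

As in Step 2, failures contribute $O(1)$, and otherwise the survivors of the batch of size $n$ have gap at most $4\beta_n$. The warm-up and the first elimination batch cost $O(KL/\alpha)$. An arm last pulled in a later batch, of size $2n$, has $n\le N_a\le4n$. Since $\phi(\theta u)\le(1+\theta)\phi(u)$ and $L/n=\frac{2T}{Kn}u$, that arm costs at most $16n\beta_n=O(\eta(N_a+T/K))$. These costs sum to $O(T\eta)$.
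\end{proof}

\end{document}
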